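\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RHtwo}{\mathcal{RH}_2}
\newcommand{\RHinf}{\mathcal{RH}_\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Lower}{lower}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
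\DeclareMathOperator{\are}{ARE}
\DeclareMathOperator{\fib}{fib}

\title{The Price of Separation for Two-Player Systems\\ with Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask whether estimation can be separated from control in the two-player $\mathcal{H}_2$ output-feedback problem. The optimal controller found by Lessard and Lall has twice as many states as the plant, but some of its gains depend on both the cost and the noise model. We call a design separated if it connects two linear time-invariant blocks: an estimator chosen without knowledge of the cost, and a regulator chosen without knowledge of the noise. Consider plants with $n$ states and at most $p$ inputs and $p$ measurements, where $n$ is large and $2\le p\le n$. We show that an estimator driven by the measurements and the control inputs must, in the worst case, send $2^{\Theta(np)}$ signals to the regulator. The centralized problem needs only $n$. The lower bound holds for every design that stays within some fixed factor of the optimum over all costs and noise models. The matching design is exactly optimal and uses an algebraic loop. If the regulator may return arbitrary signals to the estimator, the worst-case number of signals lies between $\Omega(np)$ and $O(n^2p)$. If the estimator must be unbiased, as the Kalman filter is, then no finite number of signals guarantees any fixed factor, even for a plant with two states.
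\end{abstract}

\section{Introduction}\label{sec:intro}

Control systems are commonly designed in two halves. One half is a filter, built from a model of the disturbances. The other is a feedback gain, built from a statement of the objective. For centralized linear-quadratic problems this division of labor loses nothing, and either half may be retuned while the other is left alone. In this paper, we determine what it takes to retain this property in the simplest decentralized architecture.

The architecture is the \emph{two-player problem}. Player~1 chooses $u_1$ from the measurement $y_1$, Player~2 chooses $u_2$ from $y_1$ and $y_2$, and the dynamics are block-lower-triangular. Lessard and Lall~\cite{LL} showed that the $\mathcal{H}_2$-optimal controller is
\begin{equation}\label{eq:LLcontroller}
\begin{aligned}
\dot\zeta &= A\zeta+B_2K\zeta-\hat L(y-C_2\zeta)\\
\dot\xi &= A\xi+B_2u-L(y-C_2\xi)\\
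u &= K\zeta+\hat K(\xi-\zeta)
\end{aligned}
\end{equation}
It consists of estimators and static gains, as in the centralized case. However, $\hat K$ and $\hat L$ come from a pair of coupled equations, so each depends on both the cost and the noise. One might hope that this coupling belongs to the particular realization~\eqref{eq:LLcontroller}. Perhaps it can be removed by keeping more estimates, or by giving up some performance.

We paraphrase our answer, which is stated in Theorem~\ref{thm:main}. Fix the dynamics, and consider controllers of the form
\[
e=\cE\bmat{y\\u},\qquad u=\cC e,\qquad e(t)\in\R^d
\]
Here $\cE$ and $\cC$ are linear time-invariant systems of any order, $\cE$ is an arbitrary function of the noise model, and $\cC$ is an arbitrary function of the cost. For all large $n$ and all $2\le p\le n$, we construct dynamics with at most $n$ states, $p$ inputs and $p$ measurements such that
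\[
\sup_{\text{cost, noise}}\ \frac{\text{norm achieved}}{\text{optimal two-player norm}}<\infty
\qquad\text{requires}\qquad d\ge 2^{c_1np}
\]
where $c_1>0$ is an absolute constant. Thus $d$ is exponential even when each player has one sensor and one actuator. Conversely, $d\le 2^{c_2np}$ always suffices for exact optimality, provided that $\cE$ may have direct feedthrough.

The main contribution of this paper is the lower bound. It shows that the coupling found in~\cite{LL} is a property of the problem. In the worst case, no estimator of polynomial dimension driven by $y$ and $u$ can remove it, even approximately.

The paper is organized as follows. After reviewing related work, we recall the two-player solution and define separated designs in Section~\ref{sec:prelim}. Section~\ref{sec:ff} describes the plants used in the lower bounds. We state the main result in Section~\ref{sec:main}, discuss it in Section~\ref{sec:struct}, and prove it in Section~\ref{sec:proofs}. Section~\ref{sec:summary} gives a summary.

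\subsection{Prior work}

The centralized separation theorem is classical~\cite{wonham,zdg}, and Witsenhausen~\cite{wits} examined how such statements depend on the information pattern. For some decentralized problems the gains can still be obtained from uncoupled Riccati equations. Examples are state feedback over graphs~\cite{shah,swigart} and output feedback with dynamically decoupled agents~\cite{kashyap}.

The closest work is~\cite{LL}, where the general two-player problem is solved and the loss of separation is pointed out. Similar coupled equations appear for finite horizons~\cite{LN} and for longer chains of players~\cite{tanaka}. Sufficient statistics for other graphs are given in~\cite{NL}, with estimators that depend on the control gains. These papers exhibit the coupling in specific formulae. To our knowledge, no lower bound over all separated designs was known, for either exact or approximate optimality. The loss incurred by certainty equivalence has recently been quantified for action-dependent observations~\cite{gaps}, but that analysis concerns one policy for a bilinear system.

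Judging a design method by its worst-case ratio to the optimum follows Langbort and Delvenne~\cite{LD} and Farokhi, Langbort and Johansson~\cite{FLJ}. In those works the model is divided among the designers by subsystem. Here both designers know the whole of the dynamics.

We borrow two ideas from complexity theory. One is Forster's lower bound on the rank of a matrix with prescribed signs~\cite{forster}. The other is Strassen's use of quadratic exponents to select terms of a matrix product~\cite{strassen}, which we adapt to a recurrence with modular arithmetic.

\section{Preliminaries}\label{sec:prelim}

We write $\RHinf$ for the stable proper real rational matrices and $\RHtwo$ for the strictly proper ones among them. The $\mathcal{H}_2$-norm is $\norm{\cdot}_2$, and $\norm{\cdot}$ is the Frobenius norm of a constant matrix. By the Cauchy--Schwarz inequality, every $\cT\in\RHtwo$ satisfies
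\begin{equation}\label{eq:eval}
\norm{\cT(s)}\le\norm{\cT}_2\quad(\operatorname{Re}s\ge\tfrac12),
\qquad
\norm{\cT(s)-\cT(1)}\le(s-1)\norm{\cT}_2\quad(s\ge1)
\end{equation}
The block-lower-triangular elements of $\RHtwo$ form the set $\Lower(\RHtwo)$.

The \emph{rank} of a real function $g(a,b)$ is the least number of terms in an expansion $\sum_j g_j(a)g_j'(b)$. The rank of a sum is at most the sum of the ranks, and the rank of a pointwise product is at most their product. For $a,b\in\{0,1\}^N$, define the parity
\[
\chi(a,b)=(-1)^{\sum_i a_ib_i}
\]

\begin{thm}[Forster~\cite{forster}]\label{thm:forster}
If $g(a,b)\chi(a,b)>0$ for all $a,b\in\{0,1\}^N$, then $g$ has rank at least $2^{N/2}$.
\end{thm}

\subsection{The two-player problem}

The plant $\cP$ is
\[
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x+D_{12}u,\qquad y=C_2x+D_{21}w
\]
with $u\in\R^m$, $y\in\R^k$, and
\[
A=\bmat{A_{11}&0\\A_{21}&A_{22}}\qquad
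B_2=\bmat{B_{11}&0\\B_{21}&B_{22}}\qquad
C_2=\bmat{C_{11}&0\\C_{21}&C_{22}}
\]
Each $A_{ii}$ has order $n_i\ge1$, and each $(C_{ii},A_{ii},B_{ii})$ is stabilizable and detectable. We call $(A,B_2,C_2)$ the \emph{dynamics}, $(C_1,D_{12})$ the \emph{cost}, and $(B_1,D_{21})$ the \emph{noise}. The dynamics have \emph{size} $(n,p)$ if $n_1+n_2\le n$ and $m,k\le p$. Define
\[
\bmat{Q&S\\S^\tp&R}=\bmat{C_1&D_{12}}^\tp\bmat{C_1&D_{12}}\qquad
\bmat{W&U^\tp\\U&V}=\bmat{B_1\\D_{21}}\bmat{B_1\\D_{21}}^\tp
\]
A cost and a noise form a \emph{regular pair} if the assumptions of~\cite{LL} hold. That is, the realization of $\cP$ is minimal, $R>0$, $V>0$, and for all imaginary $s$ the matrices
\[
\bmat{A-sI&B_2\\C_1&D_{12}}\qquad\text{and}\qquad\bmat{A-sI&B_1\\C_2&D_{21}}
\]
have full column rank and full row rank, respectively.

A controller $\cK$ is \emph{admissible} if it is proper, real rational, block-lower-triangular, and stabilizes $\cP$. Its closed-loop map is
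\[
\cT=\cP_{11}+\cP_{12}\cK(I-\cP_{22}\cK)^{-1}\cP_{21}
\]
An admissible controller is \emph{$\rho$-optimal} if $\norm{\cT}_2$ is at most $\rho$ times the minimum over admissible controllers.

We now recall the solution. Let $\are(A,B,C,D)$ denote the stabilizing Riccati solution and the optimal gain for $\dot x=Ax+Bu$ with regulated output $Cx+Du$. Let $E_1$ and $E_2$ be the two block columns of an identity matrix, and set
\begin{align*}
(X,K)&=\are(A,B_2,C_1,D_{12}) & (\tilde X,J)&=\are(A_{22},B_{22},C_1E_2,D_{12}E_2)\\
(Y,L^\tp)&=\are(A^\tp,C_2^\tp,B_1^\tp,D_{21}^\tp) &
(\tilde Y,M^\tp)&=\are(A_{11}^\tp,C_{11}^\tp,B_1^\tp E_1,D_{21}^\tp E_1)
\end{align*}
The first row depends only on the cost and the second only on the noise. The matrices $A_K=A+B_2K$, $A_J=A_{22}+B_{22}J$, $A_L=A+LC_2$ and $A_M=A_{11}+MC_{11}$ are Hurwitz. With $X_\Delta=\tilde X-X_{22}$ and $Y_\Delta=\tilde Y-Y_{11}$, the coupled equations for $\Phi,\Psi\in\R^{n_2\times n_1}$ are
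\begin{equation}\label{eq:coupled}
\begin{aligned}
A_J^\tp\Phi+\Phi A_M-X_\Delta(\Psi C_{11}^\tp+U_{12}^\tp)V_{11}^{-1}C_{11}
&=X_{21}MC_{11}-\tilde XA_{21}-J^\tp S_{12}^\tp-Q_{21}\\
A_J\Psi+\Psi A_M^\tp-B_{22}R_{22}^{-1}(B_{22}^\tp\Phi+S_{12}^\tp)Y_\Delta
&=B_{22}JY_{21}-A_{21}\tilde Y-U_{12}^\tp M^\tp-W_{21}
\end{aligned}
\end{equation}

\begin{thm}[Lessard and Lall~{\cite[Theorem~6 and its proof]{LL}}]\label{thm:LL}
For every regular pair, \eqref{eq:coupled} has a solution, and the optimal controller is~\eqref{eq:LLcontroller} with
\begin{equation}\label{eq:gains}
\hat K=\bmat{0&0\\-R_{22}^{-1}(B_{22}^\tp\Phi+S_{12}^\tp)&J}\qquad
\hat L=\bmat{M&0\\-(\Psi C_{11}^\tp+U_{12}^\tp)V_{11}^{-1}&0}
\end{equation}
Suppose $A_{11}+B_{11}K_1$ and $A_{22}+L_2C_{22}$ are Hurwitz, and put $K_d=\diag(K_1,J)$ and $L_d=\diag(M,L_2)$. The same controller has the Youla form
\begin{equation}\label{eq:youla}
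\begin{gathered}
\dot{\hat x}=A\hat x+B_2u-L_d(y-C_2\hat x),\qquad u=K_d\hat x+\cQ(y-C_2\hat x)\\
\cQ=(K_d-K)(sI-A_K)^{-1}\hat L+\hat K(sI-A_L)^{-1}(L_d-L)\in\Lower(\RHtwo)
\end{gathered}
\end{equation}
\end{thm}

\subsection{Problem statement}

The dynamics are fixed and known to both designers.

\begin{defn}\label{def:design}
A \emph{separated design} with $d$ forward signals and $f$ return signals is a pair of maps. One assigns to each noise an \emph{estimator} $\cE=\bmat{\cE_y&\cE_v}$. The other assigns to each cost a \emph{regulator} $\cC=(\cC_u,\cC_v)$. These are proper real rational matrices, connected by
\[
e=\cE_yy+\cE_vv,\qquad u=\cC_ue,\qquad v=\cC_ve,\qquad e\in\R^d,\quad v\in\R^f
\]
The design is \emph{$\rho$-optimal} if, for every regular pair, this loop is well-posed and
\[
\cK=\cC_u(I-\cE_v\cC_v)^{-1}\cE_y
\]
is $\rho$-optimal. It is \emph{classical} if $v=u$. A classical design is \emph{unbiased} if $\cE_v+\cE_y\cP_{22}$ does not depend on the noise.
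\end{defn}

The two maps need not be continuous or computable, and the blocks may have any order. Only $\cK$ is required to respect the information pattern. Unbiasedness says that when $w=0$, the response of $e$ to $u$ is the same for every noise model. This holds for any bank of state observers, since each observer then reproduces $x$. In the centralized problem, the Kalman filter and the LQR gain give an optimal unbiased design whose $d$ is the state dimension. Our problem is to find the smallest possible $d$ for two players.

We also consider designs with \emph{$\ell$ bits of consultation}. The designers first exchange at most $\ell$ bits using a deterministic protocol, and both blocks may depend on the transcript. The set of pairs is then partitioned into at most $2^\ell$ product sets, and the design is separated on each of them.

\section{Feedforward plants}\label{sec:ff}

We say the dynamics are \emph{feedforward} if $A$ is Hurwitz and $\cP_{22}=0$. A controller then stabilizes the plant exactly when it is stable, and $\cT=\cP_{11}+\cP_{12}\cK\cP_{21}$. All of our examples are of this kind. It is convenient to describe them with singular costs and noises, and the next lemma shows that this is harmless.

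\begin{lem}\label{lem:reg}
Fix feedforward dynamics, finitely many costs indexed by $a$, and finitely many noises indexed by $b$. For each $(a,b)$, let $\cT^\star_{ab}$ be a closed-loop map attained by some controller in $\Lower(\RHtwo)$. Given $\rho\ge1$ and $\eta>0$, each cost and each noise can be modified so that all modified pairs are regular and the following holds. If $\cK$ is $\rho$-optimal for the modified pair $(a,b)$, then $\cK\in\Lower(\RHtwo)$, and its closed-loop map $\cT_{ab}$ for the original pair satisfies
\[
\norm{\cT_{ab}}_2\le\rho\norm{\cT^\star_{ab}}_2+\eta
\]
\end{lem}

\begin{proof}
Append $\epsilon x$ and $\epsilon u$ to $z$. Add $\epsilon w'$ to $\dot x$ and $\epsilon w''$ to $y$, where $w'$ and $w''$ are new disturbances. The joint cost and covariance matrices become positive definite, so all pairs are regular. The new closed-loop map contains both $\cT_{ab}$ and $\epsilon^2\cK$ as submatrices, so a finite norm forces $\cK\in\RHtwo$. For the controller that attains $\cT^\star_{ab}$, the new norm tends to $\norm{\cT^\star_{ab}}_2$ as $\epsilon\to0$. There are finitely many pairs, so one small $\epsilon$ serves for all of them.
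\end{proof}

We now show that the achievable closed-loop maps can be the solutions of an interpolation problem whose left factors come from the cost and whose right factors come from the noise. The product used in the proof is standard in tangential interpolation~\cite{BGR}.

\begin{lem}\label{lem:interp}
For all $\mu,\kappa,r\ge1$ there are feedforward dynamics with $r(2\mu+\kappa)$ states, $m=2\mu$ and $k=2\kappa$ that have the following property. Let $\lambda_1,\dots,\lambda_r>0$ be distinct. Let $F_i\in\R^{\mu\times\mu}$ and $G_i\in\R^{\mu\times\kappa}$, and let $\Theta_i$ be real matrices with $\kappa$ rows. Then there is a cost determined by the $(\lambda_i,F_i)$, and a noise determined by the $(\lambda_i,G_i,\Theta_i)$, such that the closed-loop maps attained by $\cK\in\Lower(\RHtwo)$ are exactly the $\cT\in\RHtwo^{2\mu\times\kappa}$ with
\begin{equation}\label{eq:interp}
\bigl(\bmat{I&F_i}\cT(\lambda_i)-G_i\bigr)\Theta_i=0\qquad\text{for }i=1,\dots,r
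\end{equation}
\end{lem}

\begin{proof}
Let $w\in\R^\kappa$ and $u_1,u_2\in\R^\mu$, and consider
\begin{equation}\label{eq:ffplant}
z=\bmat{\cG\\0}w+\bmat{I&-\cF\\0&I}\bmat{u_1\\u_2},\qquad
\bmat{y_1\\y_2}=\bmat{\cH\\I}w
\end{equation}
where $\cF$, $\cG$ and $\cH-I$ are matrix polynomials in $1/(s+1)$ of degree at most $r$ with no constant term. Realize each by a chain of $r$ vector lags $1/(s+1)$. The chain for $\cF$ is subsystem~2. It is driven at its start by $u_2$, and the coefficients of $\cF$ appear in $C_1$. The chains for $\cG$ and $\cH$ form subsystem~1. They are read at their ends, and their coefficients appear in $B_1$. The dynamics do not depend on any of these coefficients.

Choose $\cF$ and $\cG$ by Lagrange interpolation so that $\cF(\lambda_i)=F_i$ and $\cG(\lambda_i)=G_i$. Put $\cH=\cH_r$, where
\[
\cH_0=I,\qquad \cH_i=\Bigl(I-\frac{\lambda_i+1}{s+1}\Pi_i\Bigr)\cH_{i-1}
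\]
and $\Pi_i$ is the orthogonal projector onto the range of $\cH_{i-1}(\lambda_i)\Theta_i$. The new factor has inverse $I+\frac{\lambda_i+1}{s-\lambda_i}\Pi_i$. So if $\cZ=\cZ'\cH_{i-1}$ with $\cZ'\in\RHtwo$, then $\cZ\cH_i^{-1}\in\RHtwo$ if and only if $\cZ'(\lambda_i)\Pi_i=0$, that is, $\cZ(\lambda_i)\Theta_i=0$. By induction, $\cZ\in\RHtwo$ has $\cZ\cH^{-1}\in\RHtwo$ if and only if $\cZ(\lambda_i)\Theta_i=0$ for all $i$.

The lower half of $\cT$ is $\cK_{21}\cH+\cK_{22}$, which is an arbitrary element of $\RHtwo$. The upper half is determined by $\bmat{I&\cF}\cT-\cG=\cK_{11}\cH$. Such a $\cK_{11}\in\RHtwo$ exists exactly when~\eqref{eq:interp} holds.
\end{proof}

\section{Main result}\label{sec:main}

In this section, we give the worst-case size of a classical separated design, up to the constant in the exponent.

\begin{thm}\label{thm:main}
There are absolute constants $c_1,c_2,n_0>0$ such that the following hold whenever $n\ge n_0$ and $2\le p\le n$.
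\begin{enumerate}[(i)]
\item There are feedforward dynamics of size $(n,p)$ for which every classical design that is $\rho$-optimal for some finite $\rho$ has
\[
d\ge2^{c_1np}
\]
\item For the same dynamics, every design with $\ell$ bits of consultation that is $\rho$-optimal for some finite $\rho$ satisfies
\[
\ell+2\log_2\binom{d+f+1}{f+1}\ge c_1np
\]
\item All dynamics of size $(n,p)$ admit a $1$-optimal classical design with
\[
d\le2^{c_2np}
\]
Its regulator is a static gain, and its estimator is stable and has direct feedthrough from $u$.
\end{enumerate}
\end{thm}

\begin{proof}
See Sections~\ref{sec:chain}--\ref{sec:upper}.
\end{proof}

The design in Part~(iii) cannot in general be made unbiased.

\begin{thm}\label{thm:unbiased}
There are feedforward dynamics with two states, and with one input and one measurement per player, for which no unbiased design is $\rho$-optimal, for any finite $d$ and $\rho$.
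\end{thm}

\begin{proof}
See Section~\ref{sec:twostate}.
\end{proof}

\section{Structure of separated designs}\label{sec:struct}

In this section, we compare Theorem~\ref{thm:main} with familiar architectures. We then examine the role of the return signals and the scope of the results.

\subsection{Observer-based controllers}

Suppose the controller has the usual form
\[
\dot e=A_ee+B_yy+B_uu,\qquad u=K_ee
\]
where $(A_e,B_y,B_u)$ is computed from the noise and $K_e$ from the cost. Then $d$ is the number of states. On the dynamics of Part~(i), any fixed performance guarantee requires $2^{\Omega(np)}$ states. A joint design is exactly optimal with $2n$.

The controller~\eqref{eq:LLcontroller} has the wiring of Definition~\ref{def:design}, with $e=(\zeta,\xi)$ and $v=(K\zeta,u)$. Thus $d\le2n$ and $f\le2p$, and the logarithm in Part~(ii) is $O(p\log n)$. Two designers who want a controller of this shape must therefore exchange $\Omega(np)$ bits in the worst case. This is the order of the number of entries in the gain matrices.

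\subsection{Return signals}

Since $\binom{d+f+1}{f+1}\le\min\{2^{d+f+1},(d+1)^{f+1}\}$, Part~(ii) with $\ell=0$ gives
\[
d+f=\Omega(np)\qquad\text{and}\qquad d+1\ge2^{c_1np/(2f+2)}
\]
For $p=n$, no wiring at all achieves separation with $o(n^2)$ signals. A large number of return signals does, however, remove the exponential growth.

\begin{prop}\label{prop:twoway}
If $p\le n$, all dynamics of size $(n,p)$ admit a $1$-optimal separated design with $d,f=O(n^2p)$.
\end{prop}

\begin{proof}
Multiply the terms of~\eqref{eq:coupled}--\eqref{eq:gains} that do not involve $\Phi$ or $\Psi$ by a scalar input $\sigma$. The equations then describe a static block diagram with $O(n^2)$ signals, in which each block depends only on the cost or only on the noise. The diagram is well-posed because~\eqref{eq:coupled} is nonsingular, as shown in Lemma~\ref{lem:unique} below. Its output may be taken to be $\sigma$ times any column of $\hat L$ or of $\hat K^\tp$. So at most $p$ copies realize $\hat L$, and the transposes of at most $p$ further copies realize $\hat K$.

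Substitute these diagrams into~\eqref{eq:LLcontroller}, and let $v$ list all internal signals of the result. Let $\cE$ output $y$, $v$, and the outputs of the noise blocks and integrators. Let $\cC$ apply the cost blocks and form the sums.
\end{proof}

\subsection{Scope of the results}

The lower bounds are worst-case statements, and the constant $c_1$ that we obtain is very small. The dynamics do not depend on $\rho$. For each $\rho$, the proof uses finitely many costs and noises, whose entries have widely different magnitudes. We do not rule out good separated designs on a prescribed bounded range of data. The upper bounds use algebraic loops and serve to locate the limits of separation. For implementation, the joint design~\eqref{eq:LLcontroller} is preferable.

\section{Proofs}\label{sec:proofs}

Both lower bounds follow the same plan. We force the closed-loop map at one real frequency to be a complicated function of the cost and the noise. We then show that a small separated design can only produce functions built from low-rank pieces.

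\subsection{A plant with two states}\label{sec:twostate}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
For $\alpha,\beta\in[1,2]$, consider
\begin{align*}
\dot x_1&=-x_1+(1+\beta)w & y_1&=w-x_1 & z&=x_1-(1+\alpha)x_2+u_1+u_2\\
\dot x_2&=-x_2+u_2 & y_2&=w
\end{align*}
The cost depends only on $\alpha$ and the noise only on $\beta$. We have
\[
\cT=\cG+\bmat{1&\cF}\cK\bmat{\cH\\1}
\qquad\text{where}\quad
\cG=\frac{1+\beta}{s+1},\quad\cF=\frac{s-\alpha}{s+1},\quad\cH=\frac{s-\beta}{s+1}
\]
If $\alpha\ne\beta$, the controller $\cK=\frac{\cG}{\beta-\alpha}\diag(1+\alpha,-1-\beta)$ gives $\cT=0$. If $\alpha=\beta$, every admissible controller gives $\cT(\beta)=1$, and $\cK=0$ gives $\norm{\cT}_2<3$.

Suppose an unbiased design is $\rho$-optimal. Let $\alpha$ and $\beta$ range over the same $d+2$ distinct points of $[1,1+\delta]$, and apply the design to the modified data of Lemma~\ref{lem:reg}. By~\eqref{eq:eval}, the matrix $[\cT_{\alpha\beta}(1)]$ has off-diagonal entries at most $\eta$ in magnitude, and diagonal entries within $\delta(3\rho+\eta)$ of $1$. For small $\delta$ and $\eta$ it is nonsingular. The same holds for $[\cT_{\alpha\beta}(s)]$ when $s$ is near $1$.

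Since $\cP_{22}=0$, unbiasedness means that $\cE_v$ is fixed. Hence
\[
\cT_{\alpha\beta}=\cG+\Bigl(\bmat{1&\cF}(I-\cC_u\cE_v)^{-1}\cC_u\Bigr)\Bigl(\cE_y\bmat{\cH\\1}\Bigr)
\]
The first factor is a row of length $d$ that depends only on $\alpha$. The second factor and $\cG$ depend only on $\beta$. So the matrix has rank at most $d+1$ at all but finitely many $s$, a contradiction.
\end{proof}

\subsection{From linear equations to control problems}\label{sec:chain}

A \emph{chain system} is a family of $r$ linear equations, parameterized by $a,b\in\{0,1\}^N$, in the unknowns $Z_0,\dots,Z_D\in\R^{2\mu\times\kappa}$. The first equation is
\[
\bigl(\bmat{I&0}Z_0-G\bigr)\Theta_1=0
\]
with $G$ and $\Theta_1$ fixed. For $i\ge2$, equation $i$ is either
\[
\text{\emph{local}:}\quad\Lambda_iZ_h\Theta_i=0
\qquad\text{or a \emph{link}:}\quad\Lambda_i(Z_h-Z_{h+1})\Theta_i=0
\]
The type and the index $h$ depend only on $i$, and there is at most one link for each $h$. The matrix $\Lambda_i\in\R^{\mu\times2\mu}$ depends only on $a$, and $\Theta_i$ only on $b$. For every $(a,b)$, we require that the solution exist and be unique, and that $\sum_i\rank\Theta_i=2\kappa(D+1)$. After redundant columns of the $\Theta_i$ are deleted, the system is therefore square and nonsingular. In particular, its solution varies continuously under small perturbations of its coefficients.

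The next lemma says that every near-optimal controller solves the chain system approximately.

\begin{lem}\label{lem:chain}
Fix a chain system, $\rho\ge1$ and $\eta>0$, and take the dynamics of Lemma~\ref{lem:interp}. There are costs indexed by $a$ and noises indexed by $b$, of the form~\eqref{eq:ffplant}, together with modifications as in Lemma~\ref{lem:reg} and numbers $s_0,\gamma>0$, such that every controller that is $\rho$-optimal for the modified pair $(a,b)$ satisfies
\[
\norm{\gamma\cT_{ab}(s_0)-Z_D(a,b)}<\eta
\]
\end{lem}

\begin{proof}
We make three successive approximations. Each introduces an arbitrarily small error, uniformly over the finitely many pairs $(a,b)$.

First, for $i\ge2$, add a small multiple of $I$ to the left half of $\Lambda_i$ so that this half is invertible for every $a$. After multiplying by its inverse, we have $\Lambda_i=\bmat{I&F_i}$, where $F_i$ depends only on $a$. Put $F_1=0$, $\bar G_1=G$, and $\bar G_i=0$ for $i\ge2$.

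Second, collect the unknowns into a polynomial
\[
Z(t)=\sum_{g=0}^D\tau^{-g^2}t^gZ_g
\]
where $\tau>r$ is large. Regard the first equation as local with $h=0$. Assign to equation $i$ the node $t_i=i\tau^{2h}$ if it is local, and $t_i=-\tau^{2h+1}$ if it is a link. The nodes are distinct. In the two cases, $\tau^{h^2}t_i^{-h}Z(t_i)$ equals
\[
\sum_g i^{\,g-h}\tau^{-(g-h)^2}Z_g
\qquad\text{and}\qquad
\sum_g(-1)^{g-h}\tau^{-(g-h)(g-h-1)}Z_g
\]
As $\tau\to\infty$, these linear expressions tend to $Z_h$ and $Z_h-Z_{h+1}$. So for large $\tau$, the equations
\begin{equation}\label{eq:poly}
\bigl(\bmat{I&F_i}Z(t_i)-\bar G_i\bigr)\Theta_i=0\qquad\text{for }i=1,\dots,r
\end{equation}
have a unique polynomial solution of degree at most $D$, whose matrices $Z_g$ tend to the solution of the chain system. With $t_0=\tau^{2D}$, the same calculation shows that $\tau^{-D^2}Z(t_0)$ tends to $Z_D$. Now fix $\tau$.

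Third, move the nodes close to $s=1$. Put $\omega(s)=(s+1)^{-D-1}$. For small $\delta>0$, apply Lemma~\ref{lem:interp} with $\lambda_i=1+\delta t_i$ and $G_i=\omega(\lambda_i)\bar G_i$. The function
\[
\cT^\star(s)=\omega(s)\,Z\bigl((s-1)/\delta\bigr)
\]
lies in $\RHtwo$, satisfies~\eqref{eq:interp}, and has norm $O(\delta^{-D})$. By Lemma~\ref{lem:reg}, we can modify the data so that every $\rho$-optimal controller has $\norm{\cT}_2=O(\delta^{-D})$. Here and below, the implied constants do not depend on $\delta$ or on the controller.

By~\eqref{eq:eval}, the analytic function $\cT/\omega$ is $O(\delta^{-D})$ on the disc $|s-1|\le\frac12$. By Cauchy's estimates, its Taylor remainder after degree $D$ is $O(\delta^{-D}\delta^{D+1})$ at distance $O(\delta)$ from the center. So there is a polynomial $\hat Z$ of degree at most $D$ with
\[
(\cT/\omega)(1+\delta t_i)=\hat Z(t_i)+O(\delta)\qquad\text{for }i=0,\dots,r
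\]
Since $\cT$ satisfies~\eqref{eq:interp}, the polynomial $\hat Z$ satisfies~\eqref{eq:poly} up to $O(\delta)$. That system is nonsingular and does not depend on $\delta$, so $\hat Z=Z+O(\delta)$. The result follows with $s_0=1+\delta t_0$ and $\gamma=\tau^{-D^2}/\omega(s_0)$.
\end{proof}

\subsection{Equations that compute a parity}

We write $Z_h^+$ and $Z_h^-$ for the upper and lower halves of $Z_h$. We begin with scalar players.

\begin{lem}\label{lem:scalar}
For odd $N$, there is a chain system with $\mu=\kappa=1$, $D=N-1$ and $r=3N$ whose solution has $Z_D^-=\chi(a,b)$.
\end{lem}

\begin{proof}
Number the bits from $0$. Impose $Z_0^+=1$ and, for each $h$, the two local equations
\[
\bmat{1&-1}Z_h\,(1-b_h)=0,\qquad\bmat{1&-(-1)^{a_h}}Z_h\,b_h=0
\]
Exactly one of them is nontrivial, and it says that $Z_h^+=(-1)^{a_hb_h}Z_h^-$. For $h<D$, add the link $Z_h^-=Z_{h+1}^-$ if $h$ is even, and $Z_h^+=Z_{h+1}^+$ if $h$ is odd. There are $2N$ nontrivial equations. They determine the unknowns one at a time, and each stage contributes one factor $(-1)^{a_hb_h}$.
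\end{proof}

This uses one bit per stage. To obtain the exponent $np$, a stage with matrices of order $\mu$ must use about $\mu^2$ bits. The difficulty is that a left factor acts in the same way on every column, so it cannot address the entries of a matrix individually. The next lemma achieves this after a rescaling of the entries.

\begin{lem}\label{lem:fib}
Let $\mu\ge5$ be a power of $5$, and let $N_0=\frac45\mu^2-1$. There are $\mu\times\mu$ matrices $F_1,\dots,F_{16}$ depending only on $a\in\{0,1\}^{N_0}$, matrices $H_1,\dots,H_{16}$ depending only on $b\in\{0,1\}^{N_0}$, and two fixed matrix positions, called the inlet and the outlet, with the following property. The operator
\[
\Gamma\mapsto\Gamma-\sum_{l=1}^{16}F_l\Gamma H_l
\]
is invertible. If the image of $\Gamma$ is $1$ at the inlet and $0$ elsewhere, then the outlet entry of $\Gamma$ is nonzero and has sign $\chi(a,b)$.
\end{lem}

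\begin{proof}
Index the positions by $(i,j)\in\{0,\dots,\mu-1\}^2$, and consider the permutation
\[
\pi(i,j)=(i',j'),\qquad i'\equiv i+j,\qquad j'\equiv j+i'\pmod\mu
\]
We first splice its orbits into a long cycle. In terms of Fibonacci numbers, $\pi^t(0,j)\equiv\bigl(j\fib(2t),\,j\fib(2t+1)\bigr)$. Binet's formula gives
\[
2^{t-1}\fib(t)=t+\sum_{g\ge1}\frac{t}{2g+1}\binom{t-1}{2g}5^g
\]
Since $2g+1<5^g$, every nonzero term of the sum contains more factors of $5$ than $t$ does. Hence $\fib(t)$ and $t$ contain the same number of factors of $5$. If $j$ is one of the $\frac45\mu$ units modulo $\mu$, the orbit of $(0,j)$ therefore first returns to row $0$ after exactly $\mu$ steps. It returns at a unit, because consecutive Fibonacci numbers are coprime.

Let $\pi_0$ be a permutation of the positions that moves only row $0$, chosen so that the first-return map of $\pi_0\pi$ permutes the units cyclically. Then $\pi_0\pi$ has a cycle of length $N_0+1$. List its positions in order. The first is the inlet and the last is the outlet. Place the bits of $a$, and those of $b$, on the first $N_0$ positions. Write $a(i,j)$ and $b(i,j)$ for the bits at $(i,j)$, with arguments read modulo $\mu$ and with value $0$ at all other positions.

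We now build the operator. For $\sigma\in\{0,1\}^2$, define
\[
q_\sigma=(i'-i-j+\sigma_1\mu)^2+(j'-j-i'+\sigma_2\mu)^2
\]
For given $(i,j)$, this nonnegative integer vanishes for exactly one choice of $(\sigma,i',j')$, and that choice has $(i',j')=\pi(i,j)$. Expanding the squares,
\begin{equation}\label{eq:split}
q_\sigma=\alpha_\sigma(i,i')+\beta_\sigma(j,j')+2ij-2i'j'
\end{equation}
where
\[
\alpha_\sigma=(i'-i+\sigma_1\mu)^2+i'^2-2\sigma_2\mu i',\qquad
\beta_\sigma=(j'-j+\sigma_2\mu)^2+j^2-2\sigma_1\mu j
\]
For $\epsilon>0$, define eight pairs of matrices by
\begin{align*}
(F_\sigma)_{i'i}&=\tfrac12\epsilon^{\alpha_\sigma(i,i')} &
(H_\sigma)_{jj'}&=\epsilon^{\beta_\sigma(j,j')}\\
(F_\sigma')_{i'i}&=-\epsilon^{\alpha_\sigma(i,i')}\,a(i,i'-i) &
(H_\sigma')_{jj'}&=\epsilon^{\beta_\sigma(j,j')}\,b(j'-2j,j)
\end{align*}
and let $\mathcal{M}\Gamma=\sum_\sigma(F_\sigma\Gamma H_\sigma+F_\sigma'\Gamma H_\sigma')$. Use the coordinates $\tilde\Gamma_{ij}=\epsilon^{-2ij}\Gamma_{ij}$. By~\eqref{eq:split}, the coefficient of $\mathcal{M}$ from $(i,j)$ to $(i',j')$ in these coordinates is
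\[
\sum_\sigma\epsilon^{q_\sigma}\Bigl(\tfrac12-a(i,i'-i)\,b(j'-2j,j)\Bigr)
\]
As $\epsilon\to0$, only $(i',j')=\pi(i,j)$ survives, and there both bits are read at $(i,j)$. So the limit moves entry $(i,j)$ to $\pi(i,j)$ and multiplies it by $\frac12(-1)^{a(i,j)b(i,j)}$.

The operator $\mathcal{M}_0$ that moves entries according to $\pi_0$ is $\Gamma\mapsto(I-\Pi)\Gamma+\Pi\Gamma\Sigma$, where $\Pi$ selects row $0$ and $\Sigma$ is a permutation matrix. It has the same form in the new coordinates, since row $0$ is not rescaled. We take $\sum_lF_l\Gamma H_l$ to be $\mathcal{M}_0\mathcal{M}\Gamma$, which has sixteen terms.

In the limit, $\mathcal{M}_0\mathcal{M}$ is one half of a signed permutation, so $I-\mathcal{M}_0\mathcal{M}$ is invertible. Summing the geometric series around the cycle, the coefficient of the inverse from inlet to outlet is
\[
\frac{2^{-N_0}\chi(a,b)}{1-2^{-N_0-1}\chi(a,b)}
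\]
Invertibility and this sign persist for one sufficiently small $\epsilon$ and all $(a,b)$. The rescaling is positive, so it does not change the sign.
\end{proof}

We now connect these equations in series. We also arrange that the parity appears in every row of $Z_D$, which will be needed for Part~(i).

\begin{lem}\label{lem:matrix}
Let $\mu$ and $N_0$ be as in Lemma~\ref{lem:fib}, let $D\ge2$, and let $N=(D-1)N_0$. There is a chain system with $\kappa=19\mu$ and $r=38(D+1)$, and a fixed matrix $\Xi$, such that
\[
Z_D\Xi=\theta(a,b)\,I_{2\mu}\qquad\text{where}\quad\theta(a,b)\chi(a,b)>0
\]
\end{lem}

\begin{proof}
Let $\Gamma_{-1}$ be $1$ at the outlet and $0$ elsewhere, and consider the recursion
\begin{equation}\label{eq:rec}
\Gamma_h=F_{h0}\Gamma_{h-1}H_{h0}+\sum_{l=1}^{16}F_{hl}\Gamma_hH_{hl}\qquad\text{for }h=0,\dots,D
\end{equation}
Coefficients not specified below are zero. Split $a$ and $b$ into $D-1$ groups of $N_0$ bits.

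For $h\le D-2$, the first term copies the outlet entry of $\Gamma_{h-1}$ to the inlet, and the sum is that of Lemma~\ref{lem:fib} for group $h$. The outlet entry $\theta$ of $\Gamma_{D-2}$ then has sign $\chi(a,b)$. For $h=D-1$, the first term copies $\theta$ to position $(0,0)$, and $F_{h1}=H_{h1}^\tp$ is the nilpotent lower shift. This gives $\Gamma_{D-1}=\theta I$. For $h=D$, take $F_{D0}=H_{D0}=H_{D1}=I$, so that $\Gamma_D=\theta I$. Each stage has a unique solution.

To write~\eqref{eq:rec} as a chain system, divide $Z_h^\pm$ into $\mu\times\mu$ blocks $Z^\pm_{h,0},\dots,Z^\pm_{h,18}$. Let $(\mathrm{new},\mathrm{old})$ be $(17,18)$ for even $h$ and $(18,17)$ for odd $h$. Impose
\begin{align*}
Z^+_{h,\mathrm{old}}&=Z^+_{h-1,\mathrm{old}} &
Z^+_{h,\mathrm{new}}&=\textstyle\sum_{l=0}^{16}Z^+_{h,l}\\
Z^-_{h,\mathrm{old}}&=Z^+_{h,\mathrm{old}} &
Z^-_{h,\mathrm{new}}&=Z^+_{h,\mathrm{new}}\\
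Z^-_{h,0}&=Z^-_{h,\mathrm{old}}H_{h0} &
Z^-_{h,l}&=Z^-_{h,\mathrm{new}}H_{hl}\quad(1\le l\le16)\\
&& Z^+_{h,l}&=F_{hl}Z^-_{h,l}\qquad\ (0\le l\le16)
\end{align*}
The first of these is a link. For $h=0$ it is replaced by $Z^+_{0,\mathrm{old}}=\Gamma_{-1}$. The others are local, with left factors $\bmat{I&0}$, $\bmat{0&I}$, $\bmat{I&-I}$ or $\bmat{I&-F_{hl}}$. There are $38$ equations per stage, and every right factor has rank $\mu$.

Eliminating all blocks other than $\Gamma_h=Z^+_{h,\mathrm{new}}$ gives~\eqref{eq:rec}, so the solution exists and is unique. The first two block columns of $Z_D$ are $\theta\bmat{I&0\\I&I}$, from which $\Xi$ is obtained.
\end{proof}

\subsection{The rank of a separated design}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts (i) and (ii)]
We first choose the dynamics. If $p<12000$, use Lemma~\ref{lem:scalar} with the largest odd $N\le n/9$. The dynamics of Lemma~\ref{lem:interp} then have $9N$ states and $m=k=2$. We call this the scalar case.

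Otherwise, let $\mu$ be the largest power of $5$ not exceeding $p/2400$, and use Lemma~\ref{lem:matrix} with $D+1=\lfloor n/(798\mu)\rfloor\ge3$. The dynamics have $798(D+1)\mu\le n$ states, $m=2\mu$, and $k=38\mu\le p$. Also $D-1\ge n/(3192\mu)$, $N_0\ge\mu^2/2$ and $\mu>p/12000$. We call this the matrix case. In both cases the dynamics have size $(n,p)$, and $N\ge c\,np$ for large $n$ and an absolute constant $c>0$.

Suppose a design is $\rho$-optimal, and apply it to the modified data of Lemma~\ref{lem:chain} with $\eta$ small. In the scalar case, the lower entry of $\cT_{ab}(s_0)$ has sign $\chi(a,b)$. In the matrix case,
\begin{equation}\label{eq:definite}
\chi(a,b)\,\lambda\,\cT_{ab}(s_0)\,\Xi\,\lambda^\tp>0\qquad\text{for every nonzero row vector }\lambda
\end{equation}
These conditions persist if $s_0$ is moved slightly. Only finitely many blocks are involved, so we may assume that none has a pole at $s_0$ and that each $I-\cE_v\cC_v$ is invertible there. From now on, all transfer matrices are evaluated at $s_0$.

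\medskip\noindent
\emph{Part (ii).} By~\eqref{eq:ffplant}, the last row of $\cT$ is the last row of $\cK\cP_{21}$, and $\cP_{21}$ depends only on $b$. So in both cases there is a quantity with sign $\chi(a,b)$ of the form
\[
g=\phi^\tp(I-\cE_v\cC_v)^{-1}\psi
\]
where $\phi^\tp$ is the last row of $\cC_u$, and $\psi$ is $\cE_y\cP_{21}$ times a fixed vector. On each of the at most $2^\ell$ product sets, $(\cC_v,\phi)$ depends only on $a$ and $(\cE_v,\psi)$ only on $b$. Define
\[
\Delta_0=\det(I-\cE_v\cC_v),\qquad
\Delta_1=\det\Bigl(I-\bmat{\cE_v&\psi}\bmat{\cC_v\\\phi^\tp}\Bigr)=\Delta_0(1-g)
\]
Expand $\Delta_1$ in principal minors and apply the Cauchy--Binet formula. This writes $\Delta_1$ as a signed sum of
\[
\sum_j\binom dj\binom{f+1}j=\binom{d+f+1}{f+1}
\]
terms, each a minor depending on $b$ times a minor depending on $a$. The terms that do not involve $\psi$ add up to $\Delta_0$, and the others to $\Delta_1-\Delta_0$. So $\Delta_0^2g=\Delta_0(\Delta_0-\Delta_1)$ has rank at most $\binom{d+f+1}{f+1}^2$ on each product set. It has sign $\chi$, and Theorem~\ref{thm:forster} gives
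\begin{equation}\label{eq:tradeoff}
2^\ell\binom{d+f+1}{f+1}^2\ge2^{N/2}
\end{equation}

\medskip\noindent
\emph{Part (i).} In the scalar case, a classical design has $f=2$, so~\eqref{eq:tradeoff} gives $(d+1)^6\ge2^{N/2}$.

In the matrix case, we use $v=u$ to avoid the determinants. We have $(I-\cC_u\cE_v)\cK=\cC_u\cE_y$. By~\eqref{eq:ffplant}, $\cP_{12}$ is invertible and depends only on $a$, while $\cP_{11}$ does not depend on $a$. Let $\lambda$ be the first row of $(I-\cC_u\cE_v)\cP_{12}^{-1}$. It is nonzero, and each of its $m$ entries has rank at most $m(d+1)$ as a function of $(a,b)$. If $\phi_1^\tp$ is the first row of $\cC_u$, then
\[
\lambda\cT\Xi=\lambda\cP_{11}\Xi+\phi_1^\tp\cE_y\cP_{21}\Xi
\]
Each entry of this row has rank at most $m^2(d+1)+d\le2m^2(d+1)$. Therefore $\lambda\cT\Xi\lambda^\tp$ has rank at most $2m^4(d+1)^2$. By~\eqref{eq:definite} it has sign $\chi$, and so
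\[
2m^4(d+1)^2\ge2^{N/2}
\]
Since $m\le n$ and $N\ge c\,np$, both parts follow for suitable $c_1$ and $n_0$.
\end{proof}

\subsection{An optimal separated design}\label{sec:upper}

The idea is to solve~\eqref{eq:coupled} by Cramer's rule and to let the feedback loop perform the division. Theorem~\ref{thm:LL} gives existence of a solution. We also need uniqueness.

\begin{lem}\label{lem:unique}
For every regular pair, the linear system~\eqref{eq:coupled} is nonsingular.
\end{lem}

\begin{proof}
Put $G_c=B_{22}R_{22}^{-1}B_{22}^\tp$ and $G_e=C_{11}^\tp V_{11}^{-1}C_{11}$, and define Gramians by
\[
A_JW_c+W_cA_J^\tp+G_c=0,\qquad A_M^\tp W_e+W_eA_M+G_e=0
\]
We first show that the eigenvalues of $W_cX_\Delta$ are less than $1$. Let $K_\Delta=E_2J-KE_2$. By the $(2,2)$ block of~\cite[Lemma~9]{LL}, we have $X_\Delta\ge0$ and $A_J^\tp X_\Delta+X_\Delta A_J+K_\Delta^\tp RK_\Delta=0$. The formulae for the Riccati gains give $E_2^\tp RK_\Delta=-B_{22}^\tp X_\Delta$. Completing the square,
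\[
A_J^\tp X_\Delta+X_\Delta A_J+X_\Delta G_cX_\Delta+P=0,
\qquad P=K_{12}^\tp(R_{11}-R_{12}R_{22}^{-1}R_{21})K_{12}
\]
Let $\bar A=A_J+G_cX_\Delta=A_{22}+B_{22}K_{22}+B_{22}R_{22}^{-1}R_{21}K_{12}$. The equations for $X_\Delta$ and $W_c$ imply
\begin{align}
(I-W_cX_\Delta)\bar A&=A_J(I-W_cX_\Delta)+W_cP\label{eq:id1}\\
\bar A^\tp X_\Delta+X_\Delta\bar A&=X_\Delta G_cX_\Delta-P\label{eq:id2}
\end{align}
The eigenvalues of $W_cX_\Delta$ are real. Suppose $W_cX_\Delta x=\nu x$ with $x\ne0$ and $\nu\ge1$. Multiplying~\eqref{eq:id1} by $x^*X_\Delta$ on the left and by $x$ on the right gives
\[
(1-\nu)\,x^*X_\Delta G_cX_\Delta x=\nu\,x^*Px
\]
Both sides must vanish, so $K_{12}x=0$ and $(1-\nu)G_cX_\Delta x=0$. By~\eqref{eq:id1}, the eigenspace for $\nu$ is then invariant under $\bar A$, so we may take $\bar Ax=sx$. Since $K_{12}x=0$, we have $A_KE_2x=sE_2x$, and hence $\operatorname{Re}s<0$. But~\eqref{eq:id2} gives $2(\operatorname{Re}s)\,x^*X_\Delta x\ge0$. Thus $X_\Delta x=0$, which contradicts $\nu x\ne0$. By duality, $Y_\Delta\ge0$ and the eigenvalues of $W_eY_\Delta$ are also less than $1$.

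Now let $\Phi,\Psi$ solve the homogeneous equations
\[
A_J^\tp\Phi+\Phi A_M=X_\Delta\Psi G_e,\qquad A_J\Psi+\Psi A_M^\tp=G_c\Phi Y_\Delta
\]
Define $\bar\Phi=G_c^{1/2}\Phi Y_\Delta^{1/2}$ and $\bar\Psi=X_\Delta^{1/2}\Psi G_e^{1/2}$, and let
\[
\alpha(t)=G_c^{1/2}e^{A_J^\tp t}X_\Delta^{1/2},\qquad\beta(t)=G_e^{1/2}e^{A_Mt}Y_\Delta^{1/2}
\]
With integrals over $t\ge0$, the equations give $\bar\Phi=-\int\alpha\bar\Psi\beta$ and $\bar\Psi=-\int\alpha^\tp\bar\Phi\beta^\tp$. We have just shown that $\int\alpha^\tp\alpha\le\nu_0I$ and $\int\beta^\tp\beta\le\nu_0I$ for some $\nu_0<1$. By the Cauchy--Schwarz inequality,
\[
\norm{\bar\Phi}^2=\norm{\bar\Psi}^2=-\int\langle\alpha\bar\Psi,\bar\Phi\beta^\tp\rangle\le\nu_0\norm{\bar\Phi}\norm{\bar\Psi}
\]
So $\bar\Phi=\bar\Psi=0$. The right-hand sides of the homogeneous equations vanish, and therefore $\Phi=\Psi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (iii)]
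Let $\cL$ be the coefficient matrix of~\eqref{eq:coupled}, and let $\Delta=\det\cL\ne0$. We bound the rank of the minors of $\cL$, regarded as functions of the cost and the noise. Write $\cL$ as a sum of four operators.
\begin{enumerate}[(a)]
\item The operator $(\Phi,\Psi)\mapsto(A_{22}^\tp\Phi+\Phi A_M,\ A_{22}\Psi+\Psi A_M^\tp)$ does not depend on the cost.
\item The operator $(\Phi,\Psi)\mapsto(J^\tp B_{22}^\tp\Phi,\ B_{22}J\Psi)$ has matrix rank at most $2np$. Its minors are polynomials of degree at most $2np$ in the at most $np$ entries of $J$. They are spanned by at most $2^{3np}$ monomials.
\item The term $X_\Delta(\Psi C_{11}^\tp V_{11}^{-1})C_{11}$ depends on the cost only through one middle factor $I\otimes X_\Delta$ of order at most $np$. By the Cauchy--Binet formula, its minors are combinations of the at most $4^{np}$ minors of that factor, with coefficients that depend only on the noise.
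\item The term $B_{22}R_{22}^{-1}(B_{22}^\tp\Phi Y_\Delta)$ is treated in the same way, with middle factor $I\otimes R_{22}^{-1}$.
\end{enumerate}
A minor of a sum is a signed sum of products of minors of the summands. So every minor of $\cL$ has rank at most $2^{7np}$. By Cramer's rule and~\eqref{eq:gains}, each entry of $\Delta\hat K$ and $\Delta\hat L$ is a sum of $n^{O(1)}$ products of such a minor, a function of the cost, and a function of the noise.

Fix $K_1$ and $L_2$ in Theorem~\ref{thm:LL} using only the dynamics. Then $K_d$ depends only on the cost, while the observer in~\eqref{eq:youla} is stable and depends only on the noise. Let $\varphi(s)=\det(sI-A_K)/(s+1)^{n_1+n_2}$, and let $\cR=\bmat{\cR_y&\cR_u}$ be the transfer matrix from $(y,u)$ to
\[
\Delta\,\varphi\,\bigl(u-K_d\hat x-\cQ(y-C_2\hat x)\bigr)
\]
Both $\varphi$ and $\varphi\,(sI-A_K)^{-1}$ are polynomials in $1/(s+1)$ of degree at most $n$, with coefficients that depend only on the cost. Substituting the formula for $\cQ$ and expanding, we obtain
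\[
\cR=\sum_{j=1}^{r}g_j\cR_j,\qquad r\le n^{O(1)}2^{7np}
\]
where each $g_j$ is a real number that depends only on the cost, and each $\cR_j\in\RHinf$ depends only on the noise. Define the estimator and the regulator by
\[
e_0=u,\qquad e_j=\cR_j\bmat{y\\u}\quad(1\le j\le r),\qquad\qquad u=e_0-\sum_{j=1}^rg_je_j
\]
The loop equation is $\cR_yy+\cR_uu=0$. It is well-posed because $\cR_u(\infty)=\Delta I$, and it is equivalent to~\eqref{eq:youla}. So the design is $1$-optimal, and $d=m(r+1)\le2^{c_2np}$.
\end{proof}

Since $\cR_y$ and $\cR_u$ are block-lower-triangular, the corresponding upper blocks of each $\cR_j$ may be set to zero. Player~1's part of this design then uses only $y_1$ and $u_1$.

\section{Summary}\label{sec:summary}

In this article, we studied whether the estimator and the regulator of a two-player controller can be designed independently as linear time-invariant systems.

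For an estimator driven by $y$ and $u$, the worst-case number of signals it must supply is $2^{\Theta(np)}$, for large $n$ and $2\le p\le n$. The answer is the same whether one asks for exact optimality or for any fixed approximation factor. For unbiased estimators, no finite number guarantees a fixed factor. Solving the coupled equations of Lessard and Lall avoids these costs and gives a controller with $2n$ states.

One gap remains. When the regulator may return arbitrary signals, we have shown that the worst-case total lies between $\Omega(np)$ and $O(n^2p)$, and we do not know its exact order.

\end{document}
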